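**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Sharp Dini Condition for Nonexpansive Semigroups to Be Generated by Equilibrium Bifunctions in Hilbert Space

We ask when the orbits of a nonexpansive semigroup force it to be the flow of a real-valued equilibrium bifunction. Consider the semigroups whose orbits have modulus of continuity $O(\omega)$, uniformly in the initial point. All of them are such flows if and only if $\int_0^1\omega(t)t^{-3/2}\,dt<\infty$. For gradient semigroups the sharp condition is $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$. For $1/2<\theta\le1$, uniformly $\theta$-Hölder orbits correspond exactly, at small scales, to bifunctions that are uniformly $(2-1/\theta)$-Hölder in the first argument. The first integral also decides whether the product formula with equilibrium resolvents holds throughout the class.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed, and convex. Given $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $x\in C$ with
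$$F(x,y)\ge0,\quad\forall y\in C.\tag{1}$$
We call $F$ an *equilibrium bifunction* if it satisfies the usual conditions (A1)–(A4) of Assumption 1, and we write $T_r^F$ for its resolvent.

A *nonexpansive semigroup* on $C$ is a family $S=(T(t))_{t\ge0}$ of nonexpansive self-maps of $C$, with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its means and difference quotients are
$$\overline T(t)x=\frac1t\int_0^tT(s)x\,ds,\qquad D_tx=\frac{x-T(t)x}{t}.\tag{2}$$

Building on Kazmi and Rizvi [2], Zhou and Zhao [3] combined bifunctions and semigroups in the scheme
$$u_n=T_{r_n}^{F_1}\big(x_n+\delta A^*(T_{r_n}^{F_2}-I)Ax_n\big),\qquad x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)\overline T(s_n)u_n\big].\tag{3}$$
There $S$ and $F_1$ live on the same set, and $F_2$ is upper semicontinuous in its first argument. The scheme treats the semigroup as a different kind of object from the bifunctions. Yet every equilibrium bifunction *generates* a nonexpansive semigroup on $C$, namely
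$$T(t)x=\lim_{n\to\infty}\big(T^F_{t/n}\big)^nx.\tag{4}$$
What regularity of the orbits guarantees that a given semigroup has the form (4), and when can $F$ be continuous in its first argument? The question matters because bifunctions, unlike generators, can be added and restricted to closed convex subsets without any constraint qualification.

In the late 1960s, Kōmura, Crandall, and Pazy showed that every nonexpansive semigroup on $C$ has a maximal monotone generator $M$ (see [4]). For $M=\partial\phi$, D. Brézis described the domain of $\phi$ by the condition $\int_0^1\|T(t)x-x\|^2t^{-2}dt<\infty$ (see [5]). If this holds on all of $C$, one can take $F(x,y)=\phi(y)-\phi(x)$. This is the closest earlier result known to us, and it depends on having a potential.

In 1985, Krauss [6] represented every maximal monotone operator by a saddle function, which may take infinite values. In 2008, Aoyama et al. [7] related maximal monotone operators to real-valued bifunctions; see also [8]. The standard choice $F(x,y)=\sup_{v\in Mx}\langle v,y-x\rangle$ is real-valued only when $\operatorname{dom}M=C$, that is, when all orbits are Lipschitz. For evolutions driven by a given bifunction in metric spaces, see [9].

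For a modulus $\omega$ (Definition 4), put
$$I_1(\omega)=\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt,\qquad I_2(\omega)=\int_0^1\frac{\omega(t)^2}{t^2}\,dt,\tag{5}$$
and consider the semigroups with $\sup_{x\in C}\|T(t)x-x\|=O(\omega(t))$ on $(0,1]$. We prove that they all have the form (4) exactly when $I_1(\omega)<\infty$ (Theorem 8). The bifunction is then given by an explicit formula, and otherwise there is a counterexample in the plane. On the Hölder scale above $1/2$, we obtain an equivalence for each individual semigroup (Corollary 9). For gradient semigroups the threshold is the weaker condition $I_2(\omega)<\infty$ (Theorem 10). The two integral criteria concern whole classes and are not claimed to be necessary for a single semigroup. Uniformity in $x$ cannot be dropped from Theorem 8 (Example 11).

Section 4 applies the construction to the alternation of resolvents and semigroup steps that underlies (3). The classical nonlinear product formulas assume maximal monotonicity of the sum of the generators or of its closure [4, 10], or assume that the generators are subdifferentials [11]. Without such hypotheses the formula can fail, even for a linear semigroup and a projection [12]. We show that $I_1(\omega)<\infty$ can replace these hypotheses, and that it is again sharp.

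Several ideas come from elsewhere. The exponent $1/2$ has a linear precedent in Kato's theorem on fractional powers [13]. Lemma 7 is the doubling of variables used by Bénilan [14]. The quantity $d$ in the proof of Theorem 8 is related to Vladimirov's pseudodistance [15], and its triangle inequality parallels an inequality of Burachik and Svaiter [16]. Formula (12) combines a supremum of Fitzpatrick's type [17] with McShane's extension device.

## 2. Preliminaries

We first fix the terminology and state the known facts that are needed.

**Assumption 1** (see [1]). The function $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** (see [18, 19]). *Under Assumption 1, for $r>0$ and $x\in H$ there is exactly one point $z=T_r^Fx\in C$ with*
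$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{6}$$
*The operator given on $C$ by*
$$M_Fx=\{v\in H:F(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in C\},\tag{7}$$
*and empty elsewhere, is maximal monotone. Moreover, $T_r^F=(I+rM_F)^{-1}$, so $T_r^F$ is nonexpansive.*

**Lemma 3** (see [4, Chapters II–IV]). *The formula $T(t)x=\lim_n(I+\frac tnM)^{-n}x$ is a bijection between the maximal monotone operators $M$ with $\overline{\operatorname{dom}M}=C$ and the nonexpansive semigroups on $C$. Call $M$ the generator, and let $M^0x$ be the element of least norm in $Mx$.*

1. *A point $x\in C$ lies in $\operatorname{dom}M$ if and only if $D_tx$ converges as $t\downarrow0$. The limit is then $M^0x$, and $\|D_tx\|\le\|M^0x\|$.*
2. *If $y\in C$, $v\in H$, and $\langle M^0x-v,x-y\rangle\ge0$ for all $x\in\operatorname{dom}M$, then $v\in My$.*
3. *If $S$ is a gradient semigroup, meaning that $M=\partial\phi$ with $\phi$ proper, convex, and lower semicontinuous, then $\phi(T(t)x)\le\phi(y)+\|x-y\|^2/(2t)$ for $x\in C$, $y\in H$, and $t>0$.*

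**Definition 4.** A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. A nonexpansive semigroup is *of class $\omega$* if, for some $L$,
$$\|T(t)x-x\|\le L\,\omega(t),\quad\forall x\in C,\ 0<t\le1.\tag{8}$$

**Remark 5.** For $t/4\le s\le t$, the numbers $\omega(s)/\sqrt s$ and $\omega(t)/\sqrt t$ differ by a factor of at most $2$. Hence, for $m=1,2$, the integral $I_m(\omega)$ is finite exactly when $\sum_k\big(2^k\omega(4^{-k})\big)^m$ is finite.

**Lemma 6.** *Let $F$ be an equilibrium bifunction and $x\in C$. For each $\eta>0$ there is $w\in H$ such that*
$$\langle v-w,y-x\rangle\ge-\eta\quad\text{whenever }v\in M_Fy.\tag{9}$$
*Moreover, $\|T_r^Fx-x\|=o(\sqrt r)$ as $r\downarrow0$. Formula (4) defines a semigroup on $C$ with generator $M_F$, and $\|T(t)x-x\|\le3\|T_t^Fx-x\|$.*

*Proof.* By (A4), $F(x,\cdot)$ is the supremum on $C$ of its continuous affine minorants. So (A1) gives $w$ with $F(x,y)\ge\langle w,y-x\rangle-\eta$ on $C$. For $v\in M_Fy$ we also have $F(x,y)\le-F(y,x)\le\langle v,y-x\rangle$, and (9) follows.

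Taking $y=T_r^Fx$ and $v=(x-y)/r$ gives $\|x-y\|^2\le r\eta+r\|w\|\|x-y\|$. Thus $\|x-y\|\le\sqrt{r\eta}+r\|w\|$, with $\eta$ arbitrary. In particular, $\operatorname{dom}M_F$ is dense in $C$, and Lemma 3 applies. Finally, $\|T(r)y-y\|\le r\|v\|=\|x-y\|$, so $\|T(r)x-x\|\le3\|x-y\|$. □

Thus every orbit of a semigroup of the form (4) has displacement $o(\sqrt t)$. For instance, translations in $L^2(\mathbb R)$ do not have this form on any invariant closed convex set that contains the indicator of $[0,1]$.

**Lemma 7.** *Every nonexpansive semigroup on $C$ satisfies, for $x,y\in C$ and $s,t>0$,*
$$\langle D_sx,\,x-\overline T(t)y\rangle+\langle D_ty,\,y-\overline T(s)x\rangle\ge0.\tag{10}$$

*Proof.* Let $\psi(\sigma,\tau)=\|T(\sigma)x-T(\tau)y\|^2$. The integral of this continuous function over $[h,s+h]\times[h,t+h]$ is nonincreasing in $h$. Differentiation at $h=0$ gives
$$\int_0^t[\psi(s,\tau)-\psi(0,\tau)]\,d\tau+\int_0^s[\psi(\sigma,t)-\psi(\sigma,0)]\,d\sigma\le0.$$
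The first integrand is at least $-2s\langle D_sx,x-T(\tau)y\rangle$, and the second is at least $-2t\langle D_ty,y-T(\sigma)x\rangle$. Integrating yields (10). □

## 3. The General Dini Criterion

Suppose that $I_1(\omega)<\infty$ and that $S$ is of class $\omega$. Multiplying $\omega$ by a constant, we may take $L=1$ in (8). For $0<t\le1$ and $\delta\ge0$, set
$$\varepsilon(t)=5\Big(\int_0^t\frac{\omega(s)}{s^{3/2}}\,ds\Big)^2,\qquad\rho(\delta)=\inf_{0<r\le1}\Big\{6\varepsilon(r)+3\delta\,\frac{\omega(r)}r\Big\}.\tag{11}$$
The bifunction attached to $S$ is
$$F_S(x,y)=\sup_{p\in C,\ 0<t\le1}\big\{\langle D_tp,y-p\rangle-3\varepsilon(t)-\rho(\|x-p\|)\big\}.\tag{12}$$

The function $\rho$ is concave and nondecreasing, and $\rho(0)=\rho(0+)=0$. In particular it is subadditive. Since $\omega(s)\ge s\,\omega(t)/t$ for $s\le t$, we also have
$$\frac{\omega(t)}{\sqrt t}\le\int_{t/4}^t\frac{\omega(s)}{s^{3/2}}\,ds,\qquad\frac{\omega(t)^2}t\le\frac{\varepsilon(t)}{20}.\tag{13}$$

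**Theorem 8.** *For a modulus $\omega$, the following are equivalent:*

(a) *$I_1(\omega)<\infty$;*

(b) *every semigroup of class $\omega$, on any closed convex subset of any real Hilbert space, is generated by an equilibrium bifunction $F$ whose sections $F(\cdot,y)$ are uniformly equicontinuous;*

(c) *every semigroup of class $\omega$ on a rectangle in $\mathbb R^2$ is generated by an equilibrium bifunction.*

*In (b) one can take $F=F_S$.*

*Proof.* Clearly (b) implies (c). Steps (i)–(iv) derive (b) from (a). Steps (v)–(vii) show that (c) fails when (a) fails.

**(i) Difference quotients at any two scales are almost monotonically related.** We claim that, for $x,y\in C$ and $s,t\in(0,1]$,
$$\langle D_sx-D_ty,x-y\rangle\ge-\varepsilon(\max\{s,t\}).\tag{14}$$

Let $d(s,t)$ be the least $d\ge0$ such that the left side is at least $-d^2$ for all $x,y\in C$. It is symmetric in $s,t$. By (10), the left side is at least
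$$\langle D_sx,\overline T(t)y-y\rangle+\langle D_ty,\overline T(s)x-x\rangle\ge-\Big(\frac1s+\frac1t\Big)\omega(s)\omega(t).$$
So $d$ is finite, and $d(s,t)\le\sqrt5\,\omega(t)/\sqrt t$ when $t/4\le s\le t$.

To reach distant scales, we use the convexity of $C$. For $0<\lambda<1$, $r\in(0,1]$, and $p=x+\lambda(y-x)$,
$$\begin{aligned}\langle D_sx-D_ty,x-y\rangle&=\frac{\langle D_sx-D_rp,x-p\rangle}\lambda+\frac{\langle D_rp-D_ty,p-y\rangle}{1-\lambda}\\&\ge-\frac{d(s,r)^2}\lambda-\frac{d(r,t)^2}{1-\lambda}.\end{aligned}$$
Optimizing over $\lambda$ gives $d(s,t)\le d(s,r)+d(r,t)$.

Now let $s\le t$, put $t_k=4^{-k}t$, and choose $n$ with $t_{n+1}<s\le t_n$. Along the chain $t_0,\dots,t_n,s$, inequality (13) gives
$$d(s,t)\le\sqrt5\sum_{k=0}^n\frac{\omega(t_k)}{\sqrt{t_k}}\le\sqrt{\varepsilon(t)}.$$
This is (14).

**(ii) A four-point inequality holds.** For $x,y,p,q\in C$ and $s,t\in(0,1]$, put $\delta=\|x-p\|+\|y-q\|$. We claim that
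$$\langle D_sp,y-p\rangle+\langle D_tq,x-q\rangle\le3\varepsilon(s)+3\varepsilon(t)+\rho(\delta).\tag{15}$$

Let $p'=p+\frac13(y-p)$, $q'=q+\frac13(x-q)$, and $r\in(0,1]$. By (14),
$$\begin{aligned}\langle D_sp,y-p\rangle&\le\langle D_rp',y-p\rangle+3\varepsilon(s)+3\varepsilon(r),\\ \langle D_tq,x-q\rangle&\le\langle D_rq',x-q\rangle+3\varepsilon(t)+3\varepsilon(r).\end{aligned}$$
We have the identities
$$\begin{aligned}y-p&=3(q'-p')+2(y-q)+(p-x),\\ x-q&=3(p'-q')+2(x-p)+(q-y).\end{aligned}$$
The map $D_r$ is monotone, because $T(r)$ is nonexpansive, and it is bounded by $\omega(r)/r$. Therefore
$$\langle D_rp',y-p\rangle+\langle D_rq',x-q\rangle\le3\delta\,\omega(r)/r.$$
Adding the estimates and taking the infimum over $r$ proves (15).

**(iii) $F_S$ is an equilibrium bifunction.** By (15) and the subadditivity of $\rho$, any term of the supremum for $F_S(x,y)$ plus any term of that for $F_S(y,x)$ is nonpositive. Hence both suprema are finite, and (A2) holds. Taking $p=x$ in (12), and using subadditivity again, we get
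$$F_S(x,y)\ge\langle D_tx,y-x\rangle-3\varepsilon(t),\qquad|F_S(x,y)-F_S(x',y)|\le\rho(\|x-x'\|).\tag{16}$$
The first inequality gives $F_S(x,x)\ge0$, which with (A2) is (A1). The second gives uniform equicontinuity and (A3). Condition (A4) holds because $F_S(x,\cdot)$ is a supremum of continuous affine functions.

**(iv) $F_S$ generates $S$.** Let $M$ be the generator of $S$, and let $v\in M_{F_S}y$. For $x\in\operatorname{dom}M$,
$$\langle D_tx,y-x\rangle-3\varepsilon(t)\le F_S(x,y)\le-F_S(y,x)\le\langle v,y-x\rangle.$$
Letting $t\downarrow0$ gives $\langle M^0x-v,x-y\rangle\ge0$, so $v\in My$ by Lemma 3. Thus $M_{F_S}\subseteq M$, and equality follows from the maximality of $M_{F_S}$. This proves (b).

**(v) Construction of profiles from a modulus.** This step applies to every modulus. For $k\ge0$, put
$$a_k=\min\{1,2^k\omega(4^{-k})\},\qquad h_k=2^{-k}a_k,\qquad b_k=2^ka_k.$$
Since $a_{k+1}/a_k\in[\frac12,2]$, the sequence $(h_k)$ is nonincreasing with limit $0$, and $(b_k)$ is nondecreasing.

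Let $K$ be the set of indices $k$ such that $a_i\le(3/2)^{|i-k|}a_k$ for all $i$. Given $j$, choose $k$ maximizing $(2/3)^{|j-k|}a_k$. The triangle inequality shows that $k\in K$, and $a_j\le(2/3)^{|j-k|}a_k$. Consequently,
$$\sum_ja_j^m\le5\sum_{k\in K}a_k^m\qquad(m=1,2).$$
For $k\in K$ we have $h_{k+1}\le\frac34h_k$, and $b_j\le(3/4)^{k-j}b_k$ for $j\le k$.

Let $h_*=\max_{k\in K}h_k$. On $(0,h_*]$, define
$$c(h)=\sum_{k\in K,\ h_k>h}4^k,\qquad b(h)=\int_h^{h_*}c,\qquad\Phi(h)=\int_h^{h_*}b,\qquad\Psi(h)=\int_h^{h_*}\sqrt c.$$
Then
$$\Psi(0+)\ge\sum_{k\in K}2^k(h_k-h_{k+1})\ge\frac14\sum_{k\in K}a_k,\qquad\Phi(0+)=\frac12\sum_{k\in K}a_k^2.$$
By Remark 5,
$$I_1(\omega)=\infty\ \Rightarrow\ \Psi(0+)=\infty,\qquad I_2(\omega)=\infty\ \Rightarrow\ \Phi(0+)=\infty.\tag{17}$$

For $h<h_*$, let $k$ be the largest index in $K$ with $h_k>h$. Then $c(h)\ge4^k$ and $b(h)\le\sum_{j\le k}b_j\le4b_k$. If $h\ge h_n$, then $k<n$. Hence
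$$b^2\le16c,\qquad b(h)\le4^{n+1}h_n\quad\text{for }h\ge h_n.\tag{18}$$

**(vi) A planar obstruction.** Let $C=[-1,1]\times[0,h_*]$ and $C^+=[-1,1]\times(0,h_*]$. Consider a locally Lipschitz *monotone* map on $C^+$ of the form
$$V(\xi,h)=\big(\xi+g(h),\ -\kappa(\xi,h)\,b(h)\big),\qquad|g|\le1,\quad1\le\kappa\le36,\tag{19}$$
where $g$ takes both values $\pm1$ at arbitrarily small $h$. We show that $\dot z=-V(z)$ defines a semigroup of class $\omega$ on $C$ that no equilibrium bifunction generates.

Along solutions, $h$ is nondecreasing. The field $-V$ does not point outward at $\xi=\pm1$, and $b(h_*)=0$. So solutions starting in $C^+$ stay there for all $t\ge0$. The flow is nonexpansive by monotonicity, and it extends by continuity to $C$.

Let $4^{-n-1}<t\le4^{-n}$. By (18), $\dot h\le144\cdot4^nh_n$ while $h\ge h_n$. Thus
$$|h(t)-h(0)|\le145h_n\le580\,\omega(t),\qquad|\xi(t)-\xi(0)|\le2t\le2\omega(t)/\omega(1).$$
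So we have a semigroup of class $\omega$. By Lemma 3, its generator satisfies $V(z)\in Mz$ on $C^+$.

If an equilibrium bifunction generated it, (9) at $x=0$ would give $w=(w_1,w_2)$ with $\langle V(z)-w,z\rangle\ge-1/8$ on $C^+$. Choose $\sigma\in\{-1,1\}$ with $\sigma w_1\le0$, and take $z=(-\sigma/2,h)$ with $g(h)=\sigma$. Then
$$\langle V(z)-w,z\rangle=-\tfrac14+\tfrac12\sigma w_1-(\kappa b+w_2)h\le-\tfrac14+|w_2|h.$$
For small $h$ this is a contradiction.

**(vii) The obstruction occurs when $I_1(\omega)=\infty$.** Let $\chi:\mathbb R\to[-1,1]$ be $1$-Lipschitz and take both values $\pm1$ at arbitrarily large arguments. In (19), take $\kappa=1$ and $g=\chi\circ\Psi$. By (17), $g$ has the required oscillation.

Write $\Delta$ for the increment between two points of $C^+$. The Cauchy–Schwarz inequality gives $(\Delta g)^2\le(\Delta\Psi)^2\le|\Delta b||\Delta h|$. Therefore
$$\langle\Delta V,\Delta z\rangle=(\Delta\xi)^2+\Delta\xi\,\Delta g+|\Delta b||\Delta h|\ge0.$$
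So step (vi) applies, and (c) fails. □

On the Hölder scale, the regularity of the orbits and that of the bifunction determine each other.

**Corollary 9.** *Let $1/2<\theta\le1$ and $\beta=2-1/\theta$. A nonexpansive semigroup on $C$ is of class $t^\theta$ if and only if it is generated by an equilibrium bifunction $F$ such that, for some $L$,*
$$|F(x,y)-F(x',y)|\le L\|x-x'\|^\beta\quad\text{for all }x,x',y\in C\text{ with }\|x-x'\|\le1.\tag{20}$$

*Proof.* For $\omega$ a multiple of $t^\theta$, we have $\varepsilon(r)=O(r^{2\theta-1})$. Taking $r=\delta^{1/\theta}$ in (11) gives $\rho(\delta)=O(\delta^\beta)$ for $0<\delta\le1$. So $F_S$ satisfies (20).

Conversely, let $x\in C$, $0<r\le1$, $z=T_r^Fx$, and $\delta=\|x-z\|$. Use (6) with $y=x$, and subdivide $[x,z]$ if $\delta>1$. This gives
$$\delta^2/r\le F(z,x)-F(x,x)\le2L\max\{\delta^\beta,\delta\}.$$
Hence $\delta\le\max\{(2Lr)^\theta,2Lr\}$, and Lemma 6 finishes the proof. □

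A potential lowers the threshold. The sufficiency below is due to D. Brézis (see [5]), and we include its short proof. The new part is the necessity, which excludes all bifunctions and not only $\phi(y)-\phi(x)$.

**Theorem 10.** *Let $\omega$ be a modulus. Every gradient semigroup of class $\omega$ is generated by an equilibrium bifunction if and only if $I_2(\omega)<\infty$. If $I_2(\omega)=\infty$, there is a counterexample on a rectangle in $\mathbb R^2$.*

*Proof.* Let $I_2(\omega)<\infty$, $M=\partial\phi$, and $x\in C$. Lemma 3 shows that $\phi(T(t)x)$ is finite for $t>0$, and that
$$\phi(T(t/4)x)\le\phi(T(t)x)+2L^2\omega(t)^2/t\qquad(0<t\le1).$$
Summing over $t=4^{-k}$ and using lower semicontinuity gives $\phi(x)<\infty$. Thus $\operatorname{dom}\phi=C$, and $F(x,y)=\phi(y)-\phi(x)$ is an equilibrium bifunction with $M_F=\partial\phi$.

Now let $I_2(\omega)=\infty$. In the notation of steps (v) and (vi), put $g=\sin\Phi$ and
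$$\phi(\xi,h)=\tfrac12\big(\xi+g(h)\big)^2+34\,\Phi(h)\quad\text{on }C^+,$$
with $\phi=+\infty$ elsewhere. By (17), $\phi$ is lower semicontinuous, and $g$ takes both values $\pm1$ at arbitrarily small $h$.

The function $\phi$ is continuously differentiable on $C^+$. Off the lines $h=h_k$, its Hessian is
$$(1,g')\otimes(1,g')+\big((\xi+g)g''+34c\big)\,(0,1)\otimes(0,1).$$
By (18), $|g''|\le c+b^2\le17c$, and $|\xi+g|\le2$. So $\phi$ is convex. Its gradient has the form (19), with $\kappa=34+(\xi+g)\cos\Phi$. The semigroup of step (vi) is therefore the gradient semigroup of $\phi$, and no equilibrium bifunction generates it. □

For example, let $\omega(t)=\sqrt t\,(2\gamma+\log(1/t))^{-\gamma}$ with $\gamma>0$. The necessary condition $o(\sqrt t)$ holds for every $\gamma$. All gradient semigroups of this class have the form (4) exactly when $\gamma>1/2$, and all semigroups of this class have it exactly when $\gamma>1$.

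**Example 11.** If $L$ in (8) may depend on $x$, then even Lipschitz orbits do not suffice. For $\vartheta\in\mathbb R/2\pi\mathbb Z$, let $y_\vartheta=(1,\cos\vartheta,\sin\vartheta)$. Let $C\subset\mathbb R^3$ be the convex hull of $0$ and these points. Put $R(\vartheta)=1/(1-\cos\vartheta)$ and $N(\vartheta)=1$ for $\vartheta\ne0$, with $R(0)=N(0)=0$. Set $f_u=uR-N$.

For each $z\in C$, with first coordinate $u$, we choose a nonnegative measure $\nu$ with $\int R\,d\nu<\infty$ and a vector $w$ such that
$$z=\int y_\vartheta\,d\nu,\qquad\langle w,y_\vartheta\rangle\le f_u(\vartheta)\ \ \forall\vartheta,\qquad\langle w,z\rangle=\int f_u\,d\nu.$$
There are four cases.

- If $z=0$, take $\nu=0$ and $w=(-1,0,0)$.
- If $z=uy_0$ with $u>0$, take mass $u$ at $0$ and $\langle w,y_\vartheta\rangle=-(1-\cos\vartheta)/(4u)$.
- If $z=uy_\alpha$ with $u>0$ and $\alpha\ne0$, take mass $u$ at $\alpha$ and $\langle w,y_\vartheta\rangle=f_u(\alpha)+f_u'(\alpha)\sin(\vartheta-\alpha)-\Lambda(1-\cos(\vartheta-\alpha))$. This works for large $\Lambda$, since $f_u$ is smooth near $\alpha$ and bounded below.
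- Otherwise $z$ is interior to the cone spanned by the $y_\vartheta$. Since $f_u$ is lower semicontinuous, $z'\mapsto\min\{\int f_u\,d\nu:\int y_\vartheta\,d\nu=z'\}$ is a well-defined finite sublinear function on that cone. Take a minimizer $\nu$ and a subgradient $w$ at $z$.

Let $R_z=\int R\,d\nu$, $N_z=\int N\,d\nu$, and $V(z)=w-(R_z,0,0)$. Then
$$\langle V(z),z\rangle=-N_z,\qquad\langle V(z),z'-z\rangle\le uR_{z'}-u'R_z+N_z-N_{z'}.$$
The last expression is antisymmetric in $z,z'$, so $V$ is monotone. Every monotone operator has a maximal monotone extension with domain in the closed convex hull of its own domain [4, Chapter II]. Such an extension of $V$ has domain $C$, so all orbits of its semigroup are Lipschitz.

Suppose an equilibrium bifunction $F$ generates this semigroup. For $\vartheta\ne0$ we have $F(0,y_\vartheta)\le\langle V(y_\vartheta),y_\vartheta\rangle=-1$, so (A4) gives $F(0,y_0)\le-1$. But $F(uy_0,y_0)\ge(1-u)\langle V(uy_0),y_0\rangle=0$ for $0<u<1$, which contradicts (A3).

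## 4. Application

With $\alpha_n=0$, $A=0$, and $r_n=s_n=\tau$, scheme (3) reduces to $u_{n+1}=T_\tau^{F_1}\overline T(\tau)u_n$. The bifunction (12) identifies the limit of this recursion as $\tau\downarrow0$. We allow the equilibrium problem to live on any closed convex subset of $C$, even one that misses the domain of the generator.

**Theorem 12.** *Let $\omega$ be a modulus with $I_1(\omega)<\infty$. Let $S$ and $S'=(T'(t))$ be nonexpansive semigroups on $C$ satisfying (8) with $L=1$. Let $(W_\tau,\widetilde F)$ be one of the pairs*
$$\big(T(\tau),\,F_S\big),\qquad\big(\overline T(\tau),\,\tfrac12F_S\big),\qquad\big(T'(\tau)T(\tau),\,F_S+F_{S'}\big).$$
*Let $G$ be any equilibrium bifunction on a nonempty closed convex set $C_0\subseteq C$. If $(U(t))$ is the semigroup on $C_0$ generated by $E=G+\widetilde F|_{C_0\times C_0}$, then*
$$\lim_{n\to\infty}\big(T^G_{t/n}W_{t/n}\big)^nx=U(t)x,\quad\forall x\in C_0,\ t>0.\tag{21}$$

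Taking $C_0=C$, $G=0$, and the third pair gives Trotter's formula for $S$ and $S'$, with no hypothesis on the sum of their generators.

*Proof.* Conditions (A1)–(A4) survive restriction and addition, so $E$ is an equilibrium bifunction. Let $\tau=t/n\le1$, and abbreviate $\omega=\omega(\tau)$ and $\varepsilon=\varepsilon(\tau)$.

In all three cases $W_\tau$ is nonexpansive and $\|p-W_\tau p\|\le2\omega$. The sections $\widetilde F(\cdot,y)$ have modulus of continuity $2\rho$. Moreover,
$$\tfrac1\tau\langle p-W_\tau p,y-p\rangle\le\widetilde F(p,y)+13\varepsilon,\quad\forall p,y\in C.\tag{22}$$
For the first pair, this follows from (16). For the second, use (16) and $(p-\overline T(\tau)p)/\tau=\tau^{-2}\int_0^\tau sD_sp\,ds$. For the third, put $p'=T(\tau)p$. Then $(p-W_\tau p)/\tau=D_\tau p+D'_\tau p'$, and (16), (11), and (13) give
$$\langle D'_\tau p',y-p\rangle\le F_{S'}(p,y)+\rho(\omega)+3\varepsilon+\omega^2/\tau\le F_{S'}(p,y)+10\varepsilon.$$

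Let $x_0=x$, $x_{k+1}=T_\tau^GW_\tau x_k$, and $w_k=(x_k-W_\tau x_k)/\tau$. By nonexpansiveness,
$$\|x_{k+1}-x_k\|\le\delta:=2\omega+\|T_\tau^Gx-x\|.$$
By (22) and (11),
$$\langle w_k,y-x_{k+1}\rangle\le\widetilde F(x_{k+1},y)+2\rho(\delta)+13\varepsilon+2\delta\omega/\tau\le\widetilde F(x_{k+1},y)+\eta,$$
where $\eta=25\varepsilon+8\delta\omega/\tau$. Both $\omega$ and $\delta$ are $o(\sqrt\tau)$, by (13) and Lemma 6. Hence $\eta\to0$ as $n\to\infty$.

Inequality (6) for $G$ now yields
$$E(x_{k+1},y)+\tfrac1\tau\langle y-x_{k+1},x_{k+1}-x_k\rangle\ge-\eta,\quad\forall y\in C_0.$$
The points $z_k=(T_\tau^E)^kx$ satisfy the same inequality with $0$ on the right. Test the first at $z_{k+1}$ and the second at $x_{k+1}$, add, and use (A2). With $e_k=x_k-z_k$, we obtain
$$\|e_{k+1}\|^2-\|e_k\|^2\le2\langle e_{k+1},e_{k+1}-e_k\rangle\le2\tau\eta.$$
Thus $\|x_n-z_n\|^2\le2t\eta\to0$. Since $z_n\to U(t)x$ by (4), formula (21) follows. □

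The condition on $\omega$ cannot be weakened.

**Example 13.** Let $\omega$ be any modulus with $I_1(\omega)=\infty$. Take the semigroup of step (vii), with $C_0=[-1,1]\times\{0\}$ and $G=0$, so that $T_\tau^G=P_{C_0}$. We choose $\chi$ so that the products in (21) diverge.

Define $\bar h(s)>0$ by $\int_0^{\bar h(s)}dh/b(h)=s$. This function does not depend on $\chi$. Passing to the limit from initial points in $C^+$ gives
$$T(s)(\xi,0)=\Big(e^{-s}\xi-\int_0^se^{u-s}g(\bar h(u))\,du,\ \ \bar h(s)\Big).$$
Since $\Psi(\bar h(u))\to\infty$ as $u\downarrow0$, there are integers $n_j\uparrow\infty$ for which the compact intervals
$$J_j=\{\Psi(\bar h(u)):1/(jn_j)\le u\le1/n_j\}$$
satisfy $\min J_{j+1}\ge\max J_j+2$. Choose $\chi$ as in step (vii), with $\chi=(-1)^j$ on $J_j$.

On the first coordinate of $C_0$, the map $P_{C_0}W_\tau$ acts by
$$\xi\mapsto\lambda\xi-\int_0^\tau k(u)\,g(\bar h(u))\,du.$$
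For $W_\tau=T(\tau)$, we have $\lambda=e^{-\tau}$ and $k(u)=e^{u-\tau}$. For $W_\tau=\overline T(\tau)$, we have $\lambda=(1-e^{-\tau})/\tau$ and $k(u)=(1-e^{u-\tau})/\tau$. In both cases $0\le k\le1$ and $\int_0^\tau k=1-\lambda$. Also $(1-\lambda)/\tau\to\ell$, where $\ell=1$ or $1/2$, respectively.

For $\tau=1/n_j$, we have $g(\bar h(u))=(-1)^j$ on $[\tau/j,\tau]$. So the integral equals $(-1)^j(1-\lambda)+O(\tau/j)$. After $n_j$ steps from the origin, the first coordinate is therefore
$$(-1)^{j+1}(1-e^{-\ell})+o(1).$$
Thus the products diverge at $t=1$ for the first two choices of $W_\tau$. Taking $S'$ to be the identity semigroup covers the third. Together with Theorem 12, this shows that the products in (21) converge for all data of class $\omega$ if and only if $I_1(\omega)<\infty$.
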